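# Which Convex Cones are Infinity Cones? An Answer without the Continuum Hypothesis, and its Borel Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove in ZFC that a convex cone $V$ of a non-zero real vector space $X$ is the infinity cone to some convex set if and only if every finite-dimensional section of $V$ is a union of at most $\dim X$ closed sets. Ernst and Volle had classified these cones by using the Continuum Hypothesis. Their conclusion that all convex cones qualify in uncountable dimension turns out to be equivalent to that hypothesis. We also characterize the pairs $(R,V)$ formed by the recession and the infinity cones to a convex set, provided that $R$ has infinite codimension, or $R$ has non-empty pseudo relative interior, or $V$ does not span $X$. Finally, a convex cone of a separable Banach space is the infinity cone to a *Borel* convex set if and only if either it is closed, or it is analytic and spans a subspace of infinite codimension.

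*Keywords:* Infinity cone, recession cone, spreading cover, Continuum Hypothesis, analytic set

*Mathematics Subject Classification:* 52A05, 52A07, 03E15, 03E17

## 1. Statement of the problem

By a theorem going back to Steinitz [9], a closed convex set which contains a half-line also contains the translate of this half-line issuing from any of its points. Without closedness, the available directions depend on the starting point. Given a convex subset $C$ of a real vector space $X$, one therefore distinguishes the *inscribed cone* at a point $x\in C$,

$$\mathcal I_0(x,C)=\{v\in X: x+\mathbb R_+v\subset C\},$$

the *recession cone* $\mathcal R(C)=\bigcap_{x\in C}\mathcal I_0(x,C)$, and the *infinity cone* $\mathcal I(C)=\bigcup_{x\in C}\mathcal I_0(x,C)$. Ernst and Volle [4] studied the following problem.

(P) *Which convex cones $V$ of $X$ are of the form $\mathcal I(C)$, with $C$ convex?*

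Their answer [4, Theorem 4.1] has three parts. In finite dimension, the solutions are the closed cones. In denumerable dimension, they are the unions of ascending sequences of finite-dimensional closed convex cones. In uncountable dimension, every convex cone is a solution.

The proof of the last part invokes the Continuum Hypothesis (see the proofs of Propositions 2.2 and 2.7 in [4]), although the statement does not mention it. Without this hypothesis, the argument of [4] covers the dimensions at least equal to $\mathfrak c=2^{\aleph_0}$, but not the uncountable dimensions below $\mathfrak c$.

Our first main result (Theorem 5.1, Section 5) solves (P) in ZFC by a single criterion, valid in every non-zero dimension: each finite-dimensional section of $V$ must be a union of at most $\dim X$ closed sets. It follows that an infinite-dimensional space realizes all its convex cones exactly when $\dim X\ge\mathfrak c$. The third part of the theorem of Ernst and Volle is thus *equivalent* to the Continuum Hypothesis. For cones with Borel sections, the exact threshold is instead the dominating number $\mathfrak d$.

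We then ask for more of the set $C$, in two ways.

(P′) *For which convex cones $R\subset V$ is there a convex set $C$ with $\mathcal R(C)=R$ and $\mathcal I(C)=V$?*

(P″) *When $X$ is a separable Banach space, for which $V$ can $C$ be chosen Borel?*

Theorem 5.2 solves (P′) when $R$ has infinite codimension, when $R$ has non-empty pseudo relative interior, and when $V$ does not span $X$. We leave (P′) open when none of these three conditions holds. The variant in which one only requires $R\subset\mathcal R(C)$ is solved for all pairs.

Theorem 5.3 solves (P″) completely: $V$ must be closed, or else analytic and of infinite codimension. For instance, an open half-space of $\ell^2$ together with the origin is the infinity cone to a convex set, but to no Borel one. The reason is an extension of Steinitz's theorem (Theorem 4.2): if $C$ is analytic and its affine hull is closed, then $\mathcal I(C)$ is the recession cone to the closure of $C$.

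Sections 2 and 3 develop two ideas of [4], namely spreading covers and the translation of their members along shifted basis vectors. Section 4 relies on descriptive set theory.

Throughout, $\theta$ is the null vector and $\mathbb N=\{0,1,\dots\}$. Convex sets are non-empty, and convex cones contain $\theta$. The dimension and the codimension of a cone are the algebraic ones of its linear span. A *section* of $V$ is a set $V\cap F$, where $F$ is a finite-dimensional subspace, and $\operatorname{cl}$ denotes the Euclidean closure in such a subspace. A point $e$ belongs to the *pseudo relative interior* (or intrinsic core, see [2]) of a convex set $A$ if $e\in A$ and $\mathbb R_+(A-e)$ is a linear space.

## 2. Spreading covers relative to a subcone

This section gives a necessary condition for (P′), and then expresses it in terms of sections.

The *Klee envelope* $\kappa(K)$ of a convex cone $K$ consists of $K$ and of the points linearly accessible from $K$ (see [6]). We shall use the descriptions

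$$\kappa(K)=\{v:\ \exists u\in K\ \ \forall\varepsilon>0,\ v+\varepsilon u\in K\}=\mathcal I(K)=\bigcup_{\dim F<\infty}\operatorname{cl}(K\cap F).\tag{1}$$

The first equality restates the definition, and $\kappa(K)=\mathcal I(K)$ is due to Ernst and Volle [3]. To check the last two equalities, note first that $v+\varepsilon u\in K$ for all $\varepsilon>0$, with $u\in K$, gives $u+\mathbb R_+v\subset K$. Next, if $x+\mathbb R_+v\subset K$, then $v=\lim_{t\to\infty}(x+tv)/t$ lies in the closure of a section. Finally, if $v\in\operatorname{cl}(K\cap F)$, any $u$ in the relative interior of $K\cap F$ satisfies $v+\varepsilon u\in K$ for all $\varepsilon>0$ [8, Theorem 6.1].

The following facts are contained in [4, Section 2].

**Lemma 2.1.** *Let $x,y$ be points of a convex set $C$. Then $\mathcal I_0(x,C)$ is a convex cone, and*

i) *$\mathcal I_0(x,C)\subset\mathcal I_0(sx+(1-s)y,C)$ for $0<s\le1$,*

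ii) *$\kappa(\mathcal I_0(x,C))\subset\mathcal I(C)$.*

**Proof of Lemma 2.1.** The point $x+t(v+w)$ is the midpoint of $x+2tv$ and $x+2tw$, so $K=\mathcal I_0(x,C)$ is a convex cone. For i), write $sx+(1-s)y+tv=s(x+(t/s)v)+(1-s)y$. For ii), use (1) and the inclusion $x+K\subset C$. □

Our version of the spreading covers of [4] takes a subcone into account. Its members are counted against the codimension of this subcone.

**Definition 2.2.** Let $R\subset V$ be convex cones. A non-empty family $\mathcal K$ of convex cones is an *$R$-spreading cover* of $V$ if:

a) every member contains $R$, and any two members are contained in a common member,

b) $V=\bigcup_{K\in\mathcal K}\kappa(K)$,

c) the cardinal number of $\mathcal K$ is at most $\max(1,\operatorname{codim}R)$.

When $R$ has finite codimension, such a family has a largest member. Its existence then means that $V=\kappa(K)$ for some convex cone $K\supset R$.

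**Proposition 2.3.** *Let $C$ be a convex set and $R\subset\mathcal R(C)$ a convex cone. Then $\mathcal I(C)$ has an $R$-spreading cover made of inscribed cones to $C$.*

**Proof of Proposition 2.3.** After a translation, $\theta\in C$. Put $Y=R-R$, and let $\pi:X\to X/Y$ be the quotient map. If $X/Y$ has finite dimension, let $\mathcal G=\{X/Y\}$. Otherwise, let $\mathcal G$ consist of the spans of the finite subsets of a fixed basis of $X/Y$.

For each $G\in\mathcal G$, choose $x_G\in C$ such that $\pi(x_G)$ is in the relative interior of $\pi(C)\cap G$. Let $\mathcal K$ be the family of the cones $\mathcal I_0(x,C)$, where $x$ runs over the barycenters of the non-empty finite subsets of $\{x_G:G\in\mathcal G\}$. Condition c) is clear. Lemma 2.1 gives condition a), as well as $\kappa(K)\subset\mathcal I(C)$ for all $K\in\mathcal K$.

Now let $v\in\mathcal I_0(y,C)$ for some $y\in C$, and take $G\in\mathcal G$ containing $\pi(y)$. By the choice of $x_G$, there are $z\in C$ and $s\in(0,1)$ such that $p=sy+(1-s)z$ satisfies $\pi(p)=\pi(x_G)$. Thus $p+r'=x_G+r$ for some $r,r'\in R$. Lemma 2.1 gives $p+\mathbb R_+v\subset C$. Since $C+R=C$, we obtain $x_G+r+\mathbb R_+v\subset C$.

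Fix $\varepsilon>0$. For $t\ge1/\varepsilon$,

$$x_G+t(v+\varepsilon r)=(x_G+r+tv)+(t\varepsilon-1)r\in C,$$

and convexity extends this to all $t\ge0$. Hence $v+\varepsilon r\in\mathcal I_0(x_G,C)$ for every $\varepsilon>0$. By (1), $v\in\kappa(\mathcal I_0(x_G,C))$, which proves b). □

When $R$ leaves enough room, the existence of a cover can be tested on sections. The hypothesis of the next result holds in particular if $X$ is infinite-dimensional and $\dim R<\dim X$.

**Proposition 2.4.** *Let $R\subset V$ be convex cones such that $\operatorname{codim}R=\dim X$ is infinite, and put $L=V\cap(-V)$. Then $V$ has an $R$-spreading cover if and only if, for every finite-dimensional subspace $F$,*

(A) *$V\cap F$ is a union of at most $\dim X$ closed subsets of $F$,*

(B) *$\operatorname{cl}\big((R\cap F)+(L\cap F)\big)\subset V$.*

**Proof of Proposition 2.4.** Let $\mathcal G$ consist of the spans of the finite subsets of a basis of $X$. If $\mathcal K$ is an $R$-spreading cover, then by (1) the closed convex cones

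$$\operatorname{cl}(K\cap G),\qquad K\in\mathcal K,\ G\in\mathcal G,\tag{2}$$

form an upward directed family of at most $\dim X$ sets, whose union is $V$. Their traces on $F$ give (A). By directedness, one of them contains a basis of $L\cap F$ together with its opposite, and has $G\supset F$. This cone contains both $L\cap F$ and $R\cap F$, whence (B).

For the converse, given a finite-dimensional subspace $G$, call *piece in $G$* any closed convex cone $P$ with $L\cap G\subset P\subset V\cap G$. Sums of closed cones need not be closed, but pieces behave better.

**Lemma 2.5.** *Let $F$ be a finite-dimensional subspace, and let $P_i$ be a piece in $G_i\subset F$ for $1\le i\le n$. Then $(L\cap F)+P_1+\dots+P_n$ is a piece in $F$.*

**Proof of Lemma 2.5.** Only closedness needs a proof. Put $M=L\cap F$, and let $M_i$ be a complement of $L\cap G_i$ in $M$. We have $M_i\cap G_i=\{\theta\}$ and $M+P_i=M_i+P_i$, so $M+P_i$ is closed.

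Let $H$ be a complement of $M$ in $F$. The cones $Q_i=(M+P_i)\cap H$ are closed, lie in $V$, and satisfy $M+Q_i=M+P_i$. If vectors $q_i\in Q_i$ have sum $\theta$, then each of them belongs to $V\cap(-V)\cap H=\{\theta\}$. Under this condition, the sum $Q_1+\dots+Q_n$ is closed [8, Corollary 9.1.3]. It lies in $H$, so its sum with $M$ is closed too. □

We resume the proof of Proposition 2.4, assuming (A) and (B). Fix $G\in\mathcal G$. Let $H$ be a complement of $L\cap G$ in $G$, and $S$ a Euclidean unit sphere of $H$. By (A), $V\cap S$ is a union of at most $\dim X$ non-empty compact sets $Q$. Since $V\cap H$ contains no line, each compact set $\operatorname{co}(Q)$ misses $\theta$. Thus $\mathbb R_+\operatorname{co}(Q)$ is closed, and $(L\cap G)+\mathbb R_+\operatorname{co}(Q)$ is a piece in $G$. Together with $L\cap G$, these pieces cover $V\cap G$.

Letting $G$ vary, we cover $V$ by at most $\dim X$ pieces. Let $\mathcal K$ be the family of all the cones $K=R+P_1+\dots+P_n$, where the $P_i$ are among these pieces. It satisfies a) and c), and its union is $V$.

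It remains to see that $\kappa(K)\subset V$ for such a $K$. Let $P_i$ be a piece in $G_i$, and let $F$ be any finite-dimensional subspace containing all the $G_i$. By (B), $P_0=\operatorname{cl}((R\cap F)+(L\cap F))$ is a piece in $F$, and

$$K\cap F=(R\cap F)+P_1+\dots+P_n\subset P_0+P_1+\dots+P_n.$$

By Lemma 2.5 the right-hand side is a closed subset of $V$. We conclude by (1). □

Condition (B) always holds for $R=\{\theta\}$, but it may fail for a closed cone $R$. In a three-dimensional subspace, take

$$V=\{x_3>0\}\cup\{x_2=x_3=0\},\qquad R=\{x_2^2\le x_1x_3,\ x_1\ge0,\ x_3\ge0\}.$$

Then $R\subset V$, and $R+L$ contains $(0,1,\varepsilon)$ for all $\varepsilon>0$, whereas $(0,1,0)\notin V$.

## 3. A theorem on translates of convex cones

We now build a convex set from a cover. The translation vectors (3) below are modelled on [4, formula (30)]. We work modulo the span of $R$, and we arrange the basis in columns instead of well-ordering it.

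**Theorem 3.1.** *Let $R\subset V$ be convex cones. Assume that $R$ has infinite codimension and that $V$ has an $R$-spreading cover. Then there is a convex set $C$ such that $\mathcal R(C)=R$ and $\mathcal I(C)=V$.*

**Proof of Theorem 3.1.** Let $\mathcal K$ be the cover, $Y=R-R$, and $\Lambda$ a set of cardinal number $\operatorname{codim}R$. Choose vectors $b_{\beta,n}$, for $(\beta,n)\in\Lambda\times\mathbb N$, whose classes form a basis of $X/Y$. Denote by $x_{\beta,n}$ the coordinates of the class of $x$, and by $\operatorname{supp}x$ the finite set of indices where they are non-zero.

The pairs formed by a member of $\mathcal K$ and a finite subset of $\Lambda\times\mathbb N$ can be listed as $(K^\alpha,S_\alpha)$, $\alpha\in\Lambda$. Put

$$K_\alpha=\{x\in K^\alpha:\operatorname{supp}x\subset S_\alpha\},\qquad a_\alpha=b_{\alpha,0}+\sum_{(\beta,n)\in S_\alpha}b_{\beta,n+1}.\tag{3}$$

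All the coordinates of $a_\alpha$ are $0$ or $1$. Consider the vectors

$$x=r+\sum_{\alpha\in T}(t_\alpha a_\alpha+k_\alpha),\qquad r\in R,\quad t_\alpha>0,\quad k_\alpha\in K_\alpha,\tag{4}$$

where $T\subset\Lambda$ is finite, possibly empty. Let $C$ be the set of those having a representation (4) with $\sum t_\alpha\le1$. This set is convex, contains $R$, and satisfies $C+R=C$.

The next lemma shows that each index used in (4) leaves a trace in $x$.

**Lemma 3.2.** *If $x$ is given by (4) and $\beta\in T$, then $0<x_{\beta,n}\le\sum_{\alpha\in T}t_\alpha$ for some $n\in\mathbb N$.*

**Proof of Lemma 3.2.** Since $(a_\beta)_{\beta,0}=1$, there is a largest $n$ such that $(a_\alpha)_{\beta,n}=1$ for some $\alpha\in T$. No set $S_\alpha$ with $\alpha\in T$ contains $(\beta,n)$, because this would give $(a_\alpha)_{\beta,n+1}=1$. Hence $x_{\beta,n}=\sum_{\alpha\in T}t_\alpha(a_\alpha)_{\beta,n}$, which proves the claim. □

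We can now compute the two cones. Suppose that $\mathbb R_+v\subset C$ and $v\notin R$. For $t>0$, a representation of $tv$ has $T\ne\emptyset$, so $tv$ has a coordinate in $(0,1]$ by Lemma 3.2. This is impossible for large $t$, as $\operatorname{supp}v$ is finite. Therefore

$$R\subset\mathcal R(C)\subset\mathcal I_0(\theta,C)\subset R.$$

Let $v\in V$. There are $K\in\mathcal K$ and $u\in K$ such that $u+\mathbb R_+v\subset K$. Choose $\alpha$ with $K^\alpha=K$ and $S_\alpha=\operatorname{supp}u\cup\operatorname{supp}v$. Then $a_\alpha+u+\mathbb R_+v\subset a_\alpha+K_\alpha\subset C$, so $V\subset\mathcal I(C)$.

Conversely, let $x+\mathbb R_+v\subset C$, and consider the finite set

$$T_0=\{\beta\in\Lambda:\ (\beta,n)\in\operatorname{supp}x\cup\operatorname{supp}v\text{ for some }n\}.\tag{5}$$

By Lemma 3.2, every representation (4) of a point $x+tv$ has $T\subset T_0$. Take $K\in\mathcal K$ containing all the $K^\alpha$, $\alpha\in T_0$, and let $Q=\operatorname{co}(\{\theta\}\cup\{a_\alpha:\alpha\in T_0\})$. For every $t>0$ there is $q_t\in Q$ such that $x+tv-q_t\in K$. Let $F$ be the span of $x$, $v$ and $Q$. As $Q$ is bounded in $F$,

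$$v=\lim_{t\to\infty}\frac{x+tv-q_t}{t}\in\operatorname{cl}(K\cap F)\subset V.\qquad\square$$

The same construction provides conical solutions to (P).

**Proposition 3.3.** *If $V$ spans the infinite-dimensional space $X$ and has a $\{\theta\}$-spreading cover, then $V=\mathcal I(\widehat C)$ for some convex cone $\widehat C\subset V$.*

**Proof of Proposition 3.3.** In the preceding proof, take $R=\{\theta\}$ and choose the basis inside $V$. Let $\widehat C$ be the set of all the vectors (4), with no bound on $\sum t_\alpha$. It is a convex cone with $C\subset\widehat C\subset V$, so $V\subset\mathcal I(\widehat C)$.

Suppose that $x+\mathbb R_+v\subset\widehat C$. By Lemma 3.2, only indices from the set (5) occur in the representations of the points $x+tv$. Each $a_\alpha$ belongs to $V$, and each $K_\alpha$ is contained in a section of a member of $\mathcal K$. Thus one member of the directed family (2) contains $a_\alpha$ and $K_\alpha$ for all $\alpha\in T_0$. This closed cone contains the half-line, hence also $v$. So $v\in V$. □

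## 4. Half-lines in analytic convex sets

In this section $X$ is a *Polish vector space*, that is, a separable and completely metrizable topological vector space. Separable Banach spaces are the main example. A bar denotes the topological closure.

### 4.1. Analytic sets: basic facts

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic. Analytic sets have the Baire property, and they are preserved by countable unions, countable intersections, and continuous images and preimages. We use the following results, with the numbering of Kechris [5].

(D1) If $E,E'$ are Polish spaces and an analytic subset of $E\times E'$ projects onto $E$, then it contains the graph of a continuous map defined on a dense $G_\delta$ subset of $E$ (Jankov–von Neumann, 18.1, together with 8.38).

(D2) A proper analytic linear subspace of $X$ is meager (Pettis, 9.9). An analytic subspace of finite codimension is closed. Indeed, the projection onto a complement has an analytic graph, so it is Borel (14.12), and therefore continuous (9.10).

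(D3) A subset of a product of two Polish spaces is meager if it has the Baire property and comeager many of its fibers are meager (Kuratowski–Ulam, 8.41).

(D4) If $X\neq\{\theta\}$ and the sets $A_n\subset X^n$, $n\ge1$, are meager, then there is a Cantor set $Z\subset X$ such that no $n$-tuple of distinct points of $Z$ lies in $A_n$ (Mycielski, 19.1).

(D5) The image of a Borel set under a continuous map between Polish spaces is Borel, provided that the map is one-to-one on this set (Lusin–Souslin, 15.1).

(D6) An analytic subset of a Polish space which is not $F_\sigma$ has a relatively closed subset homeomorphic to $\mathbb N^{\mathbb N}$ (Hurewicz, 21.18).

### 4.2. An obstruction

The proof of the next result combines the category argument behind Pettis's theorem with successive approximations, in the manner of the open mapping theorem.

**Proposition 4.1.** *Let $K$ be an analytic convex cone of a Polish vector space $E$, with $K-K=E$. Then $\kappa(K)=\overline K$.*

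**Proof of Proposition 4.1.** The inclusion $\kappa(K)\subset\overline K$ is clear, so fix $v\in\overline K$. Write $p\le q$ for $q-p\in K$.

If $z=p-q$ with $p,q\in K$, then $\pm z\le p+q$. By (D1), there are a dense $G_\delta$ set $D\subset E$ and a continuous map $a:D\to E$ such that $\pm z\le a(z)$ for all $z\in D$. In particular, $a(z)\in K$. Fix a complete compatible metric on $\Omega=D^3$. For $\tau=(z_0,z_1,z_2)\in\Omega$, put

$$\Delta(\tau)=(\Delta_1(\tau),\Delta_2(\tau))=(z_1-z_0,\ z_2-z_0),\qquad g(\tau)=a(z_0)+a(z_1)+a(z_2).$$

These maps are continuous, and

$$\theta\le g(\tau),\qquad\Delta_1(\tau)\le g(\tau),\qquad\Delta_2(\tau)\le g(\tau).\tag{6}$$

Moreover, $\Delta:\Omega\to E^2$ is an open map. Indeed, $D\cap(D-w_1)\cap(D-w_2)$ is dense for all $w_1,w_2\in E$, by Baire's theorem. So, for open sets $U_0,U_1,U_2\subset E$, the image of $\Omega\cap(U_0\times U_1\times U_2)$ is the open set

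$$\{(w_1,w_2):\ U_0\cap(U_1-w_1)\cap(U_2-w_2)\neq\emptyset\}.$$

We shall find $\varepsilon_k>0$, $v_k\in K$ and $\tau_k\in\Omega$, for $k\ge1$, such that

$$\Delta(\tau_k)=\Phi_k(\tau_{k+1}),\qquad\text{where}\quad\Phi_k(\tau)=\Big(\varepsilon_kg(\tau),\ \frac{k}{\delta_k}(v_k-v)\Big),\tag{7}$$

with $\delta_1=1$ and $\delta_{k+1}=\delta_k\varepsilon_k$.

Fix $\sigma=(z,z,z)\in\Omega$, so that $\Delta(\sigma)=(\theta,\theta)$. At stage $n\ge1$, assume that $\varepsilon_k$ and $v_k$ are chosen for $k<n$. Assume also that we have points $\tau^n_1,\dots,\tau^n_n$ with $\tau^n_n=\sigma$ and $\Delta(\tau^n_k)=\Phi_k(\tau^n_{k+1})$ for $k<n$. At stage $1$ this only requires $\tau_1^1=\sigma$.

Let $B_k$ be the open ball of $\Omega$ with center $\tau^n_k$ and radius $2^{-n}$. Define

$$N_1=B_1,\qquad N_{k+1}=B_{k+1}\cap\Phi_k^{-1}(\Delta(N_k))\quad(1\le k<n).$$

Since $\Delta$ is open, each $N_k$ is an open neighborhood of $\tau^n_k$, and $\Delta(N_n)$ is a neighborhood of $(\theta,\theta)$. The number $\delta_n$ is already known. We can therefore choose $\varepsilon_n>0$ so small, and $v_n\in K$ so close to $v$, that $\Phi_n(\sigma)\in\Delta(N_n)$.

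Put $\tau^{n+1}_{n+1}=\sigma$. Successively for $k=n,\dots,1$, choose $\tau^{n+1}_k\in N_k$ with $\Delta(\tau^{n+1}_k)=\Phi_k(\tau^{n+1}_{k+1})$, as the definition of the sets $N_k$ allows. This completes the induction. For each $k$, the sequence $(\tau^n_k)_{n\ge k}$ is Cauchy. Its limit $\tau_k$ satisfies (7) by continuity.

Relations (6) and (7) give $\varepsilon_kg(\tau_{k+1})\le g(\tau_k)$ and $k(v_k-v)\le\delta_kg(\tau_k)$. With $u=g(\tau_1)\in K$, we obtain

$$k(v_k-v)\le\delta_kg(\tau_k)\le u.$$

Hence $\theta\le v_k\le v+u/k$ for every $k\ge 1$. It follows that $v+\varepsilon u\in K$ for every $\varepsilon>0$, that is, $v\in\kappa(K)$. □

**Theorem 4.2.** *Let $C$ be an analytic convex subset of a Polish vector space. If the affine hull of $C$ is closed, then $\mathcal I(C)=\mathcal R(\overline C)$. In particular, $\mathcal I(C)$ is closed.*

**Proof of Theorem 4.2.** We may assume that $\theta\in C$ and that $C$ spans $X$. Steinitz's theorem gives $\mathcal I(C)\subset\mathcal R(\overline C)=\bigcap_{t>0}t\overline C$, and the latter set is closed.

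The set $K=\{(tx,t):t\ge0,\ x\in C\}$ is an analytic convex cone with $K-K=X\times\mathbb R$. Let $v\in\mathcal R(\overline C)$ be non-null. Then $(v,1/t)\in\overline K$ for all $t>0$, so $(v,0)\in\overline K$. By Proposition 4.1, there are $s\ge0$ and $x\in C$ such that $(v+\varepsilon sx,\varepsilon s)\in K$ for all $\varepsilon>0$. As $v\ne\theta$, we have $s>0$. Thus $x+v/(\varepsilon s)\in C$ for all $\varepsilon>0$, and $v\in\mathcal I(C)$. □

### 4.3. A Borel construction

In infinite codimension, a Cantor set can replace the Hamel basis of Section 3.

**Proposition 4.3.** *Every analytic convex cone $V$ of infinite codimension in a Polish vector space is the infinity cone to a Borel convex set.*

**Proof of Proposition 4.3.** The subspace $W=V-V$ is analytic. So is the set $A_n\subset X^n$ of the $n$-tuples which are linearly dependent modulo $W$. By (D2), $A_1=W$ is meager. If $(z_1,\dots,z_n)\notin A_n$, the corresponding fiber of $A_{n+1}$ is $W+\operatorname{span}\{z_1,\dots,z_n\}$. This is a proper analytic subspace, hence a meager set. By (D3) and induction, all the $A_n$ are meager. By (D4), there is a Cantor set $Z\subset X$ which is linearly independent modulo $W$.

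Since $V$ is analytic and $Z$ contains a $G_\delta$ copy of $\mathbb N^{\mathbb N}$, there is a Borel map $f$ from $Z$ onto $V$. Set

$$C=\operatorname{co}\Big(\bigcup_{z\in Z}\big(z+\mathbb R_+f(z)\big)\Big).$$

Order $Z$ through a homeomorphism with the ternary Cantor set. Then $x\in C$ if and only if, for some $n\ge1$, there are $z_i\in Z$ and real numbers $t_i$ such that

$$z_1<\dots<z_n,\qquad t_i>0,\qquad\sum_{i=1}^nt_i=1,\qquad x-\sum_{i=1}^nt_iz_i\in\sum_{i=1}^n\mathbb R_+f(z_i).\tag{8}$$

The class of $x$ modulo $W$ determines $n$, the $z_i$ and the $t_i$.

The relation $y\in\sum_{i=1}^n\mathbb R_+v_i$ defines an $F_\sigma$ subset of $X^{n+1}$, since bounding the coefficients gives a closed set. For fixed $n$, the tuples $(x,(z_i),(t_i))$ satisfying (8) thus form a Borel set, on which the projection to $x$ is one-to-one. By (D5), $C$ is Borel.

Clearly $V\subset\mathcal I(C)$. Conversely, let $x+\mathbb R_+v\subset C$. Modulo $W$, the coordinates of $x+tv$ with respect to $Z$ remain in $[0,1]$, so $v\in W$. All the points $x+tv$ therefore have the same $z_i$ and $t_i$ in (8). The half-line lies in a translate of the finitely generated, hence closed, cone $\sum\mathbb R_+f(z_i)$. Consequently $v$ belongs to this cone, which is contained in $V$. □

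## 5. The main results

Recall that the dominating number $\mathfrak d$ is the least number of compact sets needed to cover $\mathbb N^{\mathbb N}$. One has $\aleph_1\le\mathfrak d\le\mathfrak c$, and each of these inequalities can consistently be strict [1]. We begin with problem (P).

**Theorem 5.1.** *Let $X\neq\{\theta\}$ be a real vector space.*

i) *A convex cone $V$ of $X$ is the infinity cone to a convex set if and only if every section of $V$ is a union of at most $\dim X$ closed sets. In that case, if $\dim V=\dim X$, the convex set may be chosen to be a subcone of $V$.*

ii) *All the convex cones of $X$ are infinity cones to convex sets if and only if $\dim X=1$ or $\dim X\ge\mathfrak c$. More precisely, for every cardinal $\mu$ with $\aleph_1\le\mu\le\mathfrak c$, there is a three-dimensional convex cone which, once linearly embedded in $X$, is such an infinity cone exactly when $\dim X\ge\mu$.*

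iii) *Let $X$ be infinite-dimensional. A convex cone with analytic sections is the infinity cone to a convex set if and only if all its sections are $F_\sigma$ or $\dim X\ge\mathfrak d$. All the convex cones of $X$ with Borel sections are such infinity cones if and only if $\dim X\ge\mathfrak d$.*

**Proof of Theorem 5.1.** i) In finite dimension, the condition means that $V$ is closed. It is sufficient because then $V=\mathcal I(V)$. It is necessary because Proposition 2.3 gives $V=\kappa(K)=\operatorname{cl}K$ for some convex cone $K$.

In infinite dimension, apply Propositions 2.3 and 2.4 and Theorem 3.1 with $R=\{\theta\}$. If $\dim V=\dim X$, apply Propositions 2.4 and 3.3 in the span of $V$ to obtain a subcone.

ii) Every section is a union of at most $\mathfrak c$ singletons, so i) applies to all convex cones when $\dim X\ge\mathfrak c$. In finite dimension, all convex cones are closed exactly when $\dim X=1$. The remaining dimensions are settled by the last assertion of ii), with $\mu=\mathfrak c$.

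To prove that assertion, let $U$ be the open unit disc of $\mathbb R^2$. For any subset $A$ of the unit circle, the set $U\cup A$ is convex. Hence

$$V_A=\mathbb R_+\big((U\cup A)\times\{1\}\big)\subset\mathbb R^3$$

is a convex cone. If $\nu$ is an infinite cardinal, then $V_A$ is a union of at most $\nu$ closed sets if and only if $A$ is a union of at most $\nu$ compact sets. For one implication, intersect with the circle at height $1$. For the other, note that $U$ is $\sigma$-compact and that the cone over a compact set at height $1$ is closed.

Take for $A$ a subset of cardinal number $\mu$ of a Bernstein subset of the circle. Such a Bernstein set has $\mathfrak c$ points, and all its compact subsets are countable. So exactly $\mu$ compact subsets of $A$ are needed to cover $A$. By i), $V_A$ is the required cone.

iii) An analytic set is a union of at most $\mathfrak d$ compact sets, so each of the two conditions is sufficient by i).

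Conversely, suppose that an analytic section is not $F_\sigma$ and is a union of at most $\dim X$ closed sets. We may take these sets compact. Their traces on the relatively closed copy of $\mathbb N^{\mathbb N}$ given by (D6) are compact and cover it. Hence $\dim X\ge\mathfrak d$.

Finally, let $A$ be the circle minus a countable dense subset. By Baire's theorem $A$ is not $\sigma$-compact, so $V_A$ is a Borel cone which is not $F_\sigma$. This proves the last assertion. □

By ii), statement i) of [4, Theorem 4.1] holds if and only if $\aleph_1=\mathfrak c$. By iii), ZFC does not even decide whether the last cone $V_A$ above is an infinity cone in a space of dimension $\aleph_1$.

We turn to problem (P′).

**Theorem 5.2.** *Let $R\subset V$ be convex cones of a real vector space $X$.*

i) *There is a convex set $C$ with $R\subset\mathcal R(C)$ and $\mathcal I(C)=V$ if and only if $V$ has an $R$-spreading cover. If $R$ has infinite codimension, or if $V$ does not span $X$, then $C$ can moreover be chosen with $\mathcal R(C)=R$.*

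ii) *If $\operatorname{codim}R=\dim X$ is infinite, then (P′) has a solution if and only if conditions (A) and (B) of Proposition 2.4 hold for every finite-dimensional subspace. When, in addition, $\dim X\ge\mathfrak c$ and $V$ contains no line, this reduces to $\kappa(R)\subset V$.*

iii) *If $R$ has finite codimension and non-empty pseudo relative interior, and $V$ spans $X$, then (P′) has a solution if and only if $V=\kappa(R)$.*

**Proof of Theorem 5.2.** i) Necessity is Proposition 2.3, and sufficiency in infinite codimension is Theorem 3.1. In finite codimension, we have $V=\kappa(K)$ for a convex cone $K\supset R$. Then $C=K$ satisfies $R\subset\mathcal R(C)$ and $\mathcal I(C)=V$.

If moreover some vector $e$ lies outside the span of $V$, take instead

$$C=R\cup\{se+k:\ 0<s\le1,\ k\in K\}.$$

This set is convex, and $C+R=C$. The coefficient of $e$ is bounded on $C$, so it is constant on each half-line of $C$. Hence $\mathcal I_0(\theta,C)=R$ and $\mathcal I(C)=\kappa(R)\cup\kappa(K)=V$. In particular, $\mathcal R(C)=R$.

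ii) Combine i) with Proposition 2.4. Under the additional assumptions, (A) is automatic and $L=\{\theta\}$. By (1), condition (B) then reads $\kappa(R)\subset V$.

iii) If $V=\kappa(R)$, take $C=R$. Conversely, let $C$ solve (P′). Proposition 2.3 gives $V=\kappa(K)$, where $K=\mathcal I_0(\bar x,C)\supset R$ for some $\bar x\in C$. Since $V$ spans $X$, so does $K$.

Let $e$ belong to the pseudo relative interior of $R$. Choose $k_1,\dots,k_m\in K$ which, together with $R$, span $X$, and put $w=e+k_1+\dots+k_m$. For every $z\in X$, we have $w+sz\in K$ for all small $s>0$. Every vector $p=k+\varepsilon w$, with $k\in K$ and $\varepsilon>0$, has the same property. For $y\in C$, $t>0$ and small $s\in(0,1)$, it follows that

$$y+tp=(1-s)y+s\Big(\bar x+\frac ts\Big(p+\frac st(y-\bar x)\Big)\Big)\in C.$$

Thus $k+\varepsilon w\in\mathcal R(C)=R$ for all $k\in K$ and $\varepsilon>0$.

Now let $v\in V$, and take $u\in K$ such that $v+\varepsilon u\in K$ for all $\varepsilon>0$. Then $u+w\in R$, and $v+\varepsilon(u+w)\in R$ for all $\varepsilon>0$. So $V\subset\kappa(R)\subset\kappa(K)=V$. □

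The last result answers (P″).

**Theorem 5.3.** *Let $V$ be a convex cone of a separable Banach space, or more generally of a Polish vector space. The following statements are equivalent:*

i) *$V$ is the infinity cone to a Borel convex set,*

ii) *$V$ is the infinity cone to an analytic convex set,*

iii) *either $V$ is closed, or $V$ is analytic and has infinite codimension.*

**Proof of Theorem 5.3.** Clearly i) implies ii). Assume that $V=\mathcal I(C)$, where $C$ is analytic, convex, and (after a translation) contains $\theta$. By convexity,

$$V=\{v:\ \exists x\ \ \forall n\in\mathbb N,\ x+nv\in C\},$$

so $V$ is analytic. The span of $C$ is analytic and contains $V$. If $V$ has finite codimension, this span is closed by (D2), and Theorem 4.2 shows that $V$ is closed. Thus ii) implies iii).

Finally, assume iii). If $V$ is closed, then $V=\mathcal I(V)$ by (1). Otherwise, Proposition 4.3 provides the required Borel set. □

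In particular, let $\varphi$ be a non-zero continuous linear functional on an infinite-dimensional separable Banach space, and let $V=\{\varphi>0\}\cup\{\theta\}$. All the sections of $V$ are $F_\sigma$, so $V$ is the infinity cone to a convex set by Theorem 5.1. Since $V$ spans the space and is not closed, Theorem 5.3 shows that no such set is Borel, or even analytic.
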